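# RELIABLE SIMILARITY BEFORE DENOISING: SHARP SAMPLE THRESHOLDS FOR GAUSSIAN CROSS-MODAL RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A contrastive score can be reliable while its encoders retain nuisance. We ask whether it can be reliable when there are too few training pairs for *any* encoder to remove nuisance. We study $n$ pairs from two whitened Gaussian modalities of dimension comparable to $p$, sharing $r$ directions of unknown orientation. The canonical correlations are bounded away from one and have mean square bounded away from zero. For $r=o(p)$, denoising has a sharp threshold at $n=p/\rho_1^2$, where $\rho_1$ is the largest correlation. Below it, every encoder, linear or not, has expected signal fraction $O(r/p)$. Below the same threshold, and whenever $\min(n,r)=o(p)$, we determine the best asymptotic retrieval performance of any algorithm. For $r=o(p)$, reliable retrieval precedes denoising exactly when $r\gg\sqrt p$. For $n=o(p)$, each pair adds $-\frac12\log(1-\kappa^2)$ nats of retrieval capacity, where $\kappa$ is the linear centered kernel alignment of the modalities, and ridge-regularized InfoNCE attains this limit. For equal dimensions and correlations, with $1\ll r\ll p$, we also determine the capacity above the threshold.

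## 1 INTRODUCTION

Cross-modal retrieval learns from matched pairs and then picks the partner of a query out of a gallery. Anonymous (2026) ask whether this requires denoised encoders. They show that population contrastive training can clear nuisance from a bilinear score while leaving it in both encoders. That nuisance is removable, since the learned score identifies the shared directions it uses. With finitely many pairs, the question becomes information-theoretic: can retrieval succeed at sample sizes where no algorithm can denoise?

We answer this in the whitened Gaussian model with a growing number of shared directions. Below the recovery threshold, the data reveal almost nothing about any one direction. Retrieval can pool this weak evidence over all pairs of directions, and collects up to order $r^2/p$ nats. For example, when $r=p^{3/4}$, accurate pairwise retrieval needs only $n\gg\sqrt p$ pairs, while denoising needs order $p$.

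Table 1 summarizes the equal-correlation case. Capacity is the logarithm of the largest gallery that can be searched reliably.

Table 1: **Two phases.** Both dimensions equal $p$, all $r$ correlations equal $\rho$, $\sqrt p\ll r\ll p$, and $\gamma=n\rho^2/p$ is fixed. The number $q\in(0,1)$ solves $1-\rho^2q^2=\gamma(1-q)$.

| Sample size | Best encoder signal fraction | Retrieval capacity |
|---|---|---|
| $\gamma<1$ | $O(r/p)$ | $\dfrac{\rho^2r^2}{2p}\,\dfrac{\gamma}{1-\gamma^2}$ |
| $\gamma>1$ | bounded away from zero | $\dfrac r2\log\dfrac1{1-\rho^2q^2}$ |

Under the assumptions of Section 3, we prove the following.

- Below the threshold, for $\min(n,r)=o(p)$, we find the exact retrieval capacity and the exact limiting accuracy on fixed galleries. Cosine similarity between two explicit linear encoders is asymptotically optimal among all algorithms.
- For every rank $r=o(p)$, we locate the denoising threshold for arbitrary encoders. Reliable retrieval is possible below it if and only if $r\gg\sqrt p$.
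- For equal dimensions and correlations and $1\ll r\ll p$, we find the exact capacity above the threshold.
- For $n=o(p)$, ridge-regularized InfoNCE attains the optimal performance without knowing the rank or the correlations.

## 2 RELATED WORK

Anonymous (2026) introduce score–encoder separation and compute pairwise accuracy at population limits. Their finite-sample statement is a conditional stability result in fixed dimension. Nakada et al. (2023) give finite-sample guarantees through recovery of the shared features. Sun et al. (2026) predict pair budgets from the directions that cross the sample-CCA threshold of Bao et al. (2019). We show that retrieval can succeed before any direction is recoverable.

The closest statistical result is by Du et al. (2026). For one shared direction, they prove that $n\rho^2=p$ is the threshold for detection and weak recovery. Their spectral matrix has the form of our $H_j$, and they control its edge with Gordon's inequality, as we do. Yang et al. (2026) analyze a related matrix for multi-view Wigner models. Posterior identities are used to prove Bayes optimality above threshold in the preprint *Ridge canonical correlation analysis in high dimensions*. Our capacity laws concern growing rank. The subthreshold one is zero in the limit at every fixed rank.

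Sublinear-rank inference is studied by Husson & Ko (2022), Pourkamali et al. (2023), and Barbier et al. (2024). These works compute leading-order free energies or estimation errors, which are trivial below the threshold. The subthreshold information we compute is smaller than that scale by a factor $r/p$. Benaych-Georges et al. (2023) optimize cross-covariance estimates in Frobenius error rather than retrieval accuracy.

For a known distribution, identification capacity is mutual information (Willems et al., 2003). Comparing modalities through similarities to anchor pairs is due to Moschella et al. (2023) and Norelli et al. (2023). Our few-pair rule is a whitened version of that idea. Centered kernel alignment (CKA) is a standard measure of representational similarity (Kornblith et al., 2019). The same quantity $\kappa$ appears in the lower bound $n\gtrsim1/\kappa$ for independence testing (Ramdas et al., 2016). Retrieval has the different scale $1/\kappa^2$.

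## 3 PROBLEM SETUP

### 3.1 A WHITENED TWO-MODALITY MODEL

A matched pair $(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ has law
$$
P_C=\mathcal N\left(0,\begin{pmatrix}I&C\\C^\top&I\end{pmatrix}\right),\qquad C=U\Lambda V^\top,\qquad \Lambda=\operatorname{diag}(\rho_1,\dots,\rho_r), \tag{1}
$$
where $\rho_1\ge\dots\ge\rho_r>0$. The orientation $\theta=(U,V)$ consists of two unknown matrices with orthonormal columns. The learner may know $\Lambda$.

Every nondegenerate Gaussian pair takes this form after centering and whitening. Unpaired observations then carry no information about $\theta$. The model of Anonymous (2026) with modality-specific variance one is the case $\rho_j=1/(1+\sigma^2)$.

The training data $\mathcal D$ are $n$ independent pairs, stored as the rows of $X$ and $Y$. Put
$$
p=\sqrt{d_1d_2},\qquad s=\sum_j\rho_j^2,\qquad \kappa=\frac sp,\qquad \gamma=\frac{n\rho_1^2}{p}.
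$$
Thus $\kappa=\|C\|_F^2/(\|I_{d_1}\|_F\|I_{d_2}\|_F)$ is the population linear CKA. Throughout, $n,p\to\infty$ with $n=O(p)$, and for a fixed $\delta>0$,
$$
\delta\le d_1/d_2\le1/\delta,\qquad \rho_1\le1-\delta,\qquad s\ge\delta r. \tag{2}
$$

### 3.2 RETRIEVAL AND ITS CAPACITY

A rule receives $\mathcal D$, a fresh query $x$, and $N$ candidates. One candidate, in a uniformly random position, is the partner $y$. The others are independent marginal draws. Let $\mathrm{Acc}(N)$ be the best worst-case probability, over $\theta$, of selecting the partner.

Randomly rotating both modalities makes a rule's accuracy independent of $\theta$. Hence $\mathrm{Acc}(N)$ is also the Bayes accuracy for independent uniform $U,V$. We use this prior throughout.

**Definition 1 (Retrieval capacity).** A sequence $\mathcal C\to\infty$ is the *capacity* if, for every fixed $\eta>0$,
$$
\mathrm{Acc}(N)\to1\ \text{ when }\log N\le(1-\eta)\mathcal C,\qquad
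\mathrm{Acc}(N)\to0\ \text{ when }\log N\ge(1+\eta)\mathcal C.
$$

### 3.3 ENCODER DENOISING

**Definition 2 (Signal fraction).** Let $f$ be a data-dependent encoder of any output dimension, with finite nonzero total variance. Its signal fraction is
$$
\operatorname{sig}(f)=\frac{\operatorname{Var}\big(\mathbb E[f(x)\mid U^\top x]\big)}{\operatorname{Var}f(x)},
$$
computed over a fresh $x$ with $\theta,\mathcal D$ fixed. The second modality is treated symmetrically.

For $f(x)=Ax$, this is $\|AU\|_F^2/\|A\|_F^2$. A linear encoder chosen without data has expected signal fraction $r/d_1$. A nuisance-free encoder has signal fraction one.

## 4 MAIN RESULTS

We first determine retrieval performance for $\gamma<1$ and show that denoising is impossible there. We then treat $\gamma>1$ and contrastive training. All proofs are in the appendices.

### 4.1 RETRIEVAL BELOW THE THRESHOLD

**Theorem 1 (Exact retrieval law).** *Assume (2), $\gamma\le1-\delta$, and $\min(n,r)=o(p)$. Define*
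$$
\kappa_n^2=\sum_{i,j=1}^r\frac{\rho_i^2\rho_j^2}{p^2-n^2\rho_i^2\rho_j^2},\qquad \mathcal C=\frac n2\log\frac1{1-\kappa_n^2}. \tag{3}
$$

*(i) If $\mathcal C\to\infty$, then $\mathcal C$ is the capacity.*

*(ii) If $\mathcal C\to c_0<\infty$ and $N$ is fixed, then*
$$
\mathrm{Acc}(N)\to\mathbb E\,\Phi\big(g+\sqrt{2c_0}\big)^{N-1},
$$
*where $g$ is standard normal and $\Phi$ is its distribution function.*

*Both limits are attained by cosine similarity between two linear encoders computable in polynomial time.*

For $n=o(p)$ we have $\kappa_n\sim\kappa$, so the spectrum matters only through CKA. For equal correlations, $\kappa_n^2=\kappa^2/(1-\gamma^2)$. Pairs become more valuable as the threshold approaches.

**The mechanism: the posterior is described by a resolvent.** Set $D=\operatorname{diag}(d_1I_{d_1},d_2I_{d_2})$ and
$$
H_j=\frac{\rho_j}{1-\rho_j^2}\begin{pmatrix}-\rho_jX^\top X&X^\top Y\\Y^\top X&-\rho_jY^\top Y\end{pmatrix},\qquad G_j=(D-H_j)^{-1}. \tag{4}
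$$
Let $w_j=(u_j;v_j)$ stack the $j$th columns of $U$ and $V$. For $r=o(p)$, integration by parts over rotations shows that $\sum_jG_j$ approximates the posterior mean of $\sum_jw_jw_j^\top$. Below the threshold, $\|G_j\|=O(1/p)$, so the posterior favors no direction by more than a constant factor.

Nevertheless, the estimate
$$
\widehat C=\sum_j\rho_j(G_j)_{xy} \tag{5}
$$
has squared Frobenius norm asymptotic to $n\kappa_n^2$, which can diverge. To obtain a converse for all algorithms, we show that the entire conditional law of a fresh pair is close enough to a single Gaussian.

### 4.2 THE DENOISING THRESHOLD

**Theorem 2 (Denoising at growing rank).** *Assume (2).*

*(i) If $r=o(p)$ and $\gamma\le1-\delta$, every encoder satisfies $\mathbb E\operatorname{sig}(f)=O(r/p)$, uniformly in the encoder.*

*(ii) If $n=o(p)$, then at any rank every encoder satisfies $\mathbb E\operatorname{sig}(f)\le r/d_1+o(1)$.*

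*(iii) If $r=o(p)$ and $\gamma\ge1+\delta$, a bottom eigenvector of $D-H_1$ gives linear encoders of both modalities whose signal fractions exceed a positive constant with probability tending to one.*

**Corollary 3 (The square-root transition).** *Assume (2).*

*(i) Let $r=o(p)$. There are sample sizes with $\limsup\gamma<1$ and $\mathrm{Acc}(2)\to1$ if and only if $r/\sqrt p\to\infty$.*

*(ii) If $1\ll\log N\ll r^2/p$, optimal accuracy changes from zero to one at*
$$
n=(1+o(1))\frac{2\log N}{\log\big(1/(1-\kappa^2)\big)}=o(p).
$$

Thus, for $\sqrt p\ll r\ll p$, there are sample sizes at which retrieval is almost perfect although every learnable encoder has a vanishing signal fraction. For $r=O(\sqrt p)$, reliable retrieval needs at least $(1-o(1))$ times the sample size at which denoising begins.

### 4.3 RETRIEVAL ABOVE THE THRESHOLD

**Theorem 4 (Capacity in the denoising phase).** *Let $d_1=d_2=p$, let all correlations equal a fixed $\rho\in(0,1)$, and let $1\ll r\ll p$. Suppose $n\rho^2/p\to\gamma\in(1,\infty)$. The capacity is*
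$$
\mathcal C=\frac r2\log\frac1{1-\rho^2q^2},
$$
*where $q$ is the unique solution in $(0,1)$ of $1-\rho^2q^2=\gamma(1-q)$. It is attained by cosine similarity between rank-$r$ linear encoders built from the top $r$ eigenvectors of $H_1$.*

### 4.4 CONTRASTIVE TRAINING WITH FEW PAIRS

For a score matrix $M\in\mathbb R^{d_1\times d_2}$, consider symmetric InfoNCE with a ridge penalty:
$$
\mathcal L_0(XMY^\top)+\frac{\lambda p^2}2\|M\|_F^2,\qquad
\mathcal L_0(S)=\sum_k\Big(\log\sum_le^{S_{kl}}+\log\sum_le^{S_{lk}}-2S_{kk}\Big). \tag{6}
$$

**Theorem 5 (InfoNCE attains the limit).** *Assume (2), $n=o(p)$, and $\lambda\gg\sqrt{n/p}$. Let $M$ minimize (6), and let $\Pi$ project onto the row space of $Y$. Ranking candidates by $\cos(M^\top x,\Pi y)$ attains both limits of Theorem 1.*

The penalty may tend to zero, and training uses neither $r$ nor $\Lambda$.

## 5 DISCUSSION

In this model, retrieval and feature recovery have different sample complexities once the shared dimension exceeds the square root of the ambient dimension. Good retrieval therefore does not certify that any shared direction has been learned. Pair budgets based on counting recoverable directions can be too large by a polynomial factor. In the few-pair regime, CKA has an operational meaning: it sets the exchange rate between training pairs and log gallery size.

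**Limitations.** The data are Gaussian with known marginal covariances, and the lower bounds are worst-case over orientation. They do not apply when the marginals are known to reveal the shared subspace, as in the model of Anonymous (2026) with modality-specific variance different from one. We do not treat the critical window $\gamma\to1$, the regime $n\asymp r\asymp p$, or capacity above the threshold with unequal dimensions or correlations. Theorem 5 concerns a minimizer over score matrices, not factorized gradient flow. All results are asymptotic, and we report no experiments.

## APPENDIX CONTENTS

| Section | Contents |
|---|---|
| A | Reduction of retrieval to a Gaussian approximation |
| B | Posterior identity, spectral gap, and resolvent estimates |
| C | Proofs of Theorems 1–2 and Corollary 3 |
| D | Proof of Theorem 4 |
| E | Proof of Theorem 5 |

## A REDUCTION TO A GAUSSIAN EXPERIMENT

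### A.1 PROOF NOTATION

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. Constants $c,K>0$ may change between lines. We pass to subsequences when convenient.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $p^{-\omega(1)}$. An $o(\cdot)$ estimate holds w.o.p. if this is true for each fixed tolerance. Our estimates are uniform in sample and signal indices, so union bounds over them are allowed. We use standard Gaussian norm bounds, Lipschitz concentration, nets, and the Hanson–Wright inequality (Vershynin, 2018).

Brackets $\langle\cdot\rangle$ denote posterior expectation given $\mathcal D$. A plus sign means that the fresh pair $z=(x;y)$ has been added to the data. Put
$$
Z=\begin{pmatrix}x&0\\0&y\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad h(\rho)=I-(I+\rho J)^{-1},\qquad h_j=h(\rho_j).
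$$
With $Z_k$ formed from the $k$th training pair, $H_j=\sum_kZ_kh_jZ_k^\top$. Note that $(I-h_j)^{-1}h_j=\rho_jJ$.

The density of $P_C$ relative to $P_0$ is
$$
\ell_C(z)\propto\exp\Big(\tfrac12\sum_jw_j^\top Zh_jZ^\top w_j\Big),
$$
with a constant independent of $\theta$. Given $\mathcal D$, the fresh pair has relative density $\bar\ell=\langle\ell_C\rangle$. For a two-column matrix, let $\operatorname{dg}$ stack the $x$-part of its first column and the $y$-part of its second. Differentiating and using Bayes' rule gives
$$
\nabla\log\bar\ell(z)=\operatorname{dg}\Big(\sum_j\Omega_j^+Zh_j\Big),\qquad \Omega_j=\langle w_jw_j^\top\rangle. \tag{7}
$$

For a matrix $F$ determined by $(\theta,\mathcal D)$,
$$
Z^\top FZ=\operatorname{diag}(\operatorname{tr}F_{xx},\operatorname{tr}F_{yy})+O(r\|F\|)+\xi. \tag{8}
$$
The middle term bounds the off-diagonal means, because $\|C\|_*\le r$. By Hanson–Wright, $\xi$ is $O(\|F\|_F)$ in conditional $L^2$ and $O(\|F\|_F\log^2p)$ w.o.p.

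### A.2 GAUSSIAN SURROGATES

Let $\mathbb P$ be the law of $(\mathcal D,z)$. For a data-dependent $\widehat C$ with $\|\widehat C\|\le1-c$, let $\widehat{\mathbb P}$ instead draw $z$ from $P_{\widehat C}$ given $\mathcal D$. Call $\widehat C$ a *surrogate* if, for some $t=o(1+\mathcal C)$,
$$
\mathbb P(E)\le e^t\,\widehat{\mathbb P}(E)+o(1)\quad\text{uniformly over events }E. \tag{9}
$$
This inequality persists after adjoining independent distractors.

**Lemma A.1 (Gradient criterion).** *If $\mathbb E|\nabla\log\bar\ell-\nabla\log\ell_{\widehat C}|^2=o(1+\mathcal C)$, then $\widehat C$ is a surrogate.*

*Proof.* The covariance of $P_{\widehat C}$ is at most $2I$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) therefore bounds $\mathrm{KL}=\mathrm{KL}(\mathbb P\|\widehat{\mathbb P})$ by the stated expectation. By Pinsker's inequality, $\mathbb E|\log(d\mathbb P/d\widehat{\mathbb P})|\le\mathrm{KL}+\sqrt{2\mathrm{KL}}$. The log ratio is thus $o_P(1+\mathcal C)$, which gives (9). □

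Both gradients are at most $K|z|$. When checking the criterion, we may therefore restrict to events holding w.o.p.

**Lemma A.2 (Retrieval from a surrogate).** *Let $\widehat C$ be a surrogate. Let $\Pi$ be a data-dependent orthogonal projection of rank $k\to\infty$ with $\widehat C\Pi=\widehat C$. Define $\chi>0$ by $\mathcal C=-\frac k2\log(1-\chi^2)$. Suppose*
$$
-\tfrac12\log\det(I-\widehat C^\top\widehat C)=(1+o_P(1))\,\mathcal C,\qquad \|\widehat C\|_F^2=(1+o_P(1))\,k\chi^2,
$$
*and that $\|\widehat C\|=o_P(1)$ if $\mathcal C$ is bounded. Then conclusions (i)–(ii) of Theorem 1 hold for $\mathcal C$, and $\cos(\widehat C^\top x,\Pi y)$ attains them.*

*Proof.* Restrict to data satisfying these estimates. Note that $k\chi^2\asymp\mathcal C$ and that $\chi$ is bounded away from one.

*Converse for $\mathcal C\to\infty$.* Change measure to the experiment in which all candidates are independent of the query. This bounds the success probability of any rule under $P_{\widehat C}$ by
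$$
P_{\widehat C}(\log\ell_{\widehat C}>b)+e^b/N.
$$
The variable $\log\ell_{\widehat C}$ has mean $(1+o(1))\mathcal C$. Its centered law is that of $\frac12\sum_i\sigma_i(\widehat C)(g_i^2-g_i'^2)$ for independent standard normals. Take $b=(1+\eta/2)\mathcal C$. If $\log N\ge(1+\eta)\mathcal C$, both terms are at most $e^{-c_\eta\mathcal C}$, and (9) applies.

*Converse for $\mathcal C\to c_0$.* Now (9) gives convergence in total variation. Since $\|\widehat C^\top\widehat C\|_F\to0$, we may also replace the conditional law of $y$ by $\mathcal N(\widehat C^\top x,I)$. In that experiment, maximizing the inner product with $\widehat C^\top x$ is optimal. Its accuracy has the stated limit because $|\widehat C^\top x|^2\to2c_0$ in probability.

*Attainment.* Consider any rule $\cos(f(x),\Pi y)$ with $0\ne f(x)\in\operatorname{range}\Pi$. The distractor cosines are independent copies of a coordinate $\omega$ of a uniform unit vector in $\mathbb R^k$. They are independent of the matched cosine. We have $\Pr(\omega\ge u)\le(1-u^2)^{(k-1)/2}$ for $0\le u\le1$, and $\sqrt k\,\omega\Rightarrow\mathcal N(0,1)$. It therefore suffices that the matched cosine satisfy
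$$
\cos=(1+o_P(1))\chi\ \text{ if }\mathcal C\to\infty,\qquad
\sqrt k\cos\Rightarrow\mathcal N(\sqrt{2c_0},1)\ \text{ if }\mathcal C\to c_0. \tag{10}
$$
For $f(x)=\widehat C^\top x$, the second statement follows from the preceding paragraph. For the first, apply Hanson–Wright under $P_{\widehat C}$ to $x^\top\widehat Cy$, $|\widehat C^\top x|^2$, and $|\Pi y|^2$. They lie within factors $1\pm\eta$ of $\|\widehat C\|_F^2$, $\|\widehat C\|_F^2$, and $k$, except with probability $Ke^{-c_\eta\mathcal C}$. Inequality (9) transfers this to $\mathbb P$. □

## B POSTERIOR MOMENTS AND RESOLVENTS

In this appendix $r=o(p)$. Put
$$
\mathcal W=\operatorname{diag}(U,V),\qquad \bar r=r+\log^2p,\qquad \varepsilon=(\sqrt{n\bar r}+\bar r)/p=o(1).
$$

### B.1 AN EXACT POSTERIOR IDENTITY

**Lemma B.1 (Rotational identity).** *There are $2r\times2r$ matrices $B_j(\theta,\mathcal D)$ of rank at most two such that*
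$$
(D-H_j)\Omega_j=I+\langle\mathcal WB_j\mathcal W^\top\rangle. \tag{11}
$$
*Every sum of distinct $B_j$ has norm at most $\beta$, where $\beta$ has polynomially bounded moments and $\beta\le K\varepsilon p$ w.o.p.*

*Proof.* The posterior density is proportional to $L=\exp(\frac12\sum_kw_k^\top H_kw_k)$. Let $\psi_k=\nabla_{u_k}\log L=(H_kw_k)_x$ and $(\Gamma_x)_{kj}=\psi_k^\top u_j$. Define $\Gamma_y$ symmetrically.

Fix vectors $a$ and $b=(b_x;b_y)$. Let $\partial_i$ differentiate along the rotation of $U$ generated by $ae_i^\top-e_ia^\top$. Invariance of the prior gives $\langle\partial_iF+F\,\partial_i\log L\rangle=0$ for smooth $F$. Take $F=(e_i^\top u_j)(b^\top w_j)$ and sum over $i$:
$$
0=\Big\langle-(d_1-1)(a^\top u_j)(b^\top w_j)+a^\top b_x-(a^\top u_j)(b_x^\top u_j)+(b^\top w_j)\,a^\top(\psi_j-U\Gamma_xe_j)\Big\rangle.
$$
Together with the same calculation for $V$, this is (11) with
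$$
B_j=\begin{pmatrix}0&e_je_j^\top\\e_je_j^\top&0\end{pmatrix}-\begin{pmatrix}\Gamma_xe_j\\\Gamma_ye_j\end{pmatrix}\begin{pmatrix}e_j\\e_j\end{pmatrix}^{\!\top}.
$$
We may take $\beta=1+2\max(\|\Gamma_x\|,\|\Gamma_y\|)$. Explicitly,
$$
\Gamma_x=\Lambda(I-\Lambda^2)^{-1}(YV-XU\Lambda)^\top XU.
$$
Under the joint law, $YV-XU\Lambda$ is independent of $XU$ and has independent centered Gaussian entries of variance at most one. Since $XU$ has rank at most $r$, w.o.p. $\|\Gamma_x\|\le K\sqrt{\bar r}\,\|XU\|\le K\varepsilon p$. The same bound holds for $\Gamma_y$. □

By Markov's inequality, $\langle\beta\mathbf 1\{\beta>K\varepsilon p\}\rangle\le1/p$ w.o.p. The bound on $\beta$ can thus be used inside posterior expectations.

### B.2 THE SPECTRAL GAP

We use Gordon's min–max comparison (Gordon, 1985; Thrampoulidis et al., 2015) in the following form. For a standard Gaussian matrix $\mathsf G$, independent standard Gaussian vectors $g,g'$, and a $\sigma$-compact set $\mathcal K$,
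$$
\Pr\{\exists(u,b)\in\mathcal K:\mathsf Gu=b\}\le2\Pr\big\{\exists(u,b)\in\mathcal K:\big|b-|u|g\big|\le|u||g'|\big\}. \tag{12}
$$
For compact $\mathcal K$, this compares $\min_{\mathcal K}\max_{|v|\le1}v^\top(\mathsf Gu-b)$ with the min–max of $v^\top(|u|g-b)+|v|\,g'^\top u$. The general case follows by exhaustion.

**Lemma B.2 (Quadratic-form bound).** *If $|1-n\rho_j^2/p|\ge\delta$, then w.o.p., for all $w=(u;v)$,*
$$
w^\top(D-H_j)w\ge cp|w|^2-2p(\gamma-1+\delta)\,|U^\top u|\,|V^\top v|. \tag{13}
$$
*In particular, if $\gamma\le1-\delta$, then $D-H_j\succeq cpI$ for all $j$ w.o.p.*

*Proof.* Take $|w|=1$, condition on $\theta,XU,YV$, and drop the index $j$. Write $u_s=U^\top u$ and $v_s=V^\top v$, and let $u_\perp,v_\perp$ be the remaining components. We have $w^\top Hw=\operatorname{tr}(\Xi h\Xi^\top)$ for $\Xi=[Xu,\ Yv]$.

Apply (12) in turn to the nuisance parts of $X$ and $Y$. It then suffices to prove the bound w.o.p. for every $\Xi=\Xi_0+\Delta$ with
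$$
\Xi_0=[XUu_s+|u_\perp|g_1,\ \ YVv_s+|v_\perp|g_2],
$$
where the columns of $\Delta$ have squared norms at most $d_1|u_\perp|^2+o(p)$ and $d_2|v_\perp|^2+o(p)$. Sample covariance concentration in dimension $2r+2$ gives, uniformly in $w$,
$$
\Xi_0^\top\Xi_0=n\begin{pmatrix}|u|^2&u_s^\top\Lambda v_s\\u_s^\top\Lambda v_s&|v|^2\end{pmatrix}+O(\varepsilon p).
$$

Put $a_1=(d_2/d_1)^{1/4}$, $a_2=1/a_1$, and $\mu=I-\eta\operatorname{diag}(a_1,a_2)$. For small $|\eta|$ we have $\mu\succ h$. Completing the square in each row gives
$$
\operatorname{tr}(\Xi h\Xi^\top)\le\operatorname{tr}(\Delta\mu\Delta^\top)+\operatorname{tr}(\Xi_0T\Xi_0^\top),
$$
where
$$
T=h+h(\mu-h)^{-1}h=\rho J+\eta\rho^2\operatorname{diag}(a_2,a_1)+O(\eta^2).
$$
Since $a_1d_1=a_2p$ and $a_2d_2=a_1p$,
$$
\begin{aligned}
w^\top Dw-\operatorname{tr}(\Xi h\Xi^\top)\ge{}&\eta(p-n\rho^2)(a_2|u_\perp|^2+a_1|v_\perp|^2)+d_1|u_s|^2+d_2|v_s|^2\\
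&-2\gamma p|u_s||v_s|-Kp|\eta|(|u_s|^2+|v_s|^2)-Kp\eta^2-o(p).
\end{aligned}
$$
Choose $\eta$ to be a small constant with the sign of $p-n\rho^2$. The first term and a fraction $\delta$ of $d_1|u_s|^2+d_2|v_s|^2$ absorb the errors and leave $cp$. The remaining fraction is at least $2(1-\delta)p|u_s||v_s|$. □

### B.3 RESOLVENT ESTIMATES

Let $P_x,P_y$ be the coordinate projections onto the two modalities.

**Lemma B.3 (Adding one pair).** *Suppose $D-H_i\succeq cpI$ and $D-H_j\succeq cpI$ w.o.p. Then the following hold w.o.p.*

*(a) $T_j=Z^\top G_jZ$ equals $I+o(1)$, and $\mathbb E[\|T_j-I\|^2\mid\theta,\mathcal D]\le K(\varepsilon^2+1/p)$.*

*(b) $\|G_j^+\|\le K/p$ and $G_j^+Z=G_jZ(I-h_jT_j)^{-1}$.*

*(c) The traces $R_\alpha=\operatorname{tr}(P_\alpha G_jP_yG_i)$, for $\alpha\in\{x,y\}$, satisfy*
$$
d_1R_x=n\rho_i\rho_jR_y+o(n/p),\qquad d_2R_y=1+n\rho_i\rho_jR_x+o(1). \tag{14}
$$

*Proof.* By (11), $\|\Omega_j-G_j\|_*\le2\|G_j\|\langle\beta\rangle\le K\varepsilon$. Each diagonal block of $\Omega_j$ has trace one. Hence (8) gives (a).

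The eigenvalues of $h_jT_j$ are at most $1/2+o(1)$. Therefore $D-H_j^+\succeq\frac13(D-H_j)$. The identity $(D-H_j^+)G_jZ=Z(I-h_jT_j)$ completes (b).

For (c), write $d_x=d_1$ and $d_y=d_2$. From $DG_j^+=I+H_j^+G_j^+$,
$$
d_\alpha R_\alpha^+=\operatorname{tr}(P_\alpha P_yG_i^+)+\sum_{k=1}^{n+1}\big[h_jZ_k^\top G_j^+P_yG_i^+Z_k\big]_{\alpha\alpha}.
$$
Removing one pair changes a resolvent by a matrix of rank at most two and norm $O(1/p)$. It thus changes $R_\alpha=O(1/p)$ by $O(p^{-2})$. Treat pair $k$ as the fresh pair and apply (a), (b), and (8). The matrix in brackets becomes
$$
\rho_jJ\operatorname{diag}(R_x,R_y)(I+\rho_iJ)+o(1/p).
$$
Its diagonal is $\rho_i\rho_j(R_y,R_x)+o(1/p)$. The first term on the right is zero for $\alpha=x$ and $1+o(1)$ for $\alpha=y$. Summing over $k$ and using $n\to\infty$ proves (14). □

**Lemma B.4 (Posterior second moments).** *Suppose $\gamma\le1-\delta$, and put $\Omega=\sum_j\Omega_j$. For every uniformly bounded monotone sequence $\phi_j$, w.o.p.*
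$$
\|\Omega\|\le Kr/p,\qquad \Big\|\sum_j\phi_j(\Omega_j-G_j)\Big\|\le K\varepsilon r/p.
$$

*Proof.* Let $E_j=\langle\mathcal WB_j\mathcal W^\top\rangle$. The matrix $\langle\mathcal W\mathcal W^\top\rangle$ is the block-diagonal part of $\Omega$, so its norm is at most $\|\Omega\|$. Cauchy–Schwarz and Lemma B.1 give, for every $l$,
$$
\Big\|\sum_{j\le l}E_j\Big\|\le K\varepsilon p\|\Omega\|+1/p\le K'\varepsilon p\|\Omega\|.
$$
The last step uses $\|\Omega\|\ge cr/p$, which follows from $\operatorname{tr}\Omega=2r$.

W.o.p. $\|X\|^2+\|Y\|^2\le Kp$. Lemma B.2 and the resolvent identity then give $\|G_j-G_{j+1}\|\le K(\rho_j-\rho_{j+1})/p$. Thus $\phi_jG_j$ has size and total variation $O(1/p)$. Summation by parts yields
$$
\Big\|\sum_j\phi_j(\Omega_j-G_j)\Big\|=\Big\|\sum_j\phi_jG_jE_j\Big\|\le K\varepsilon\|\Omega\|.
$$
Taking $\phi_j=1$ gives $\|\Omega\|\le Kr/p+K\varepsilon\|\Omega\|$. Since $\varepsilon\to0$, both claims follow. □

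## C PROOFS OF THE RETRIEVAL LAW AND THE DENOISING THRESHOLD

Under the hypotheses of Theorem 1, $\mathcal C\asymp nr^2/p^2$. If $r^2\ge cnp$, then $r/n\ge c\max(p/r,\sqrt{p/n})\to\infty$. After passing to a subsequence, it therefore suffices to treat two cases: $r^2=o(np)$ and $n=o(r)$.

### C.1 THEOREM 1 WHEN $r^2=o(np)$

Here $r=o(p)$ and $\varepsilon^2+1/p=o(n/p)$. Use the estimate (5), replacing it by zero if the gap in Lemma B.2 fails. Then $\|\widehat C\|\le Kr/p=o(1)$.

Solving (14) gives, uniformly in $i,j$,
$$
\operatorname{tr}\big((G_i)_{xy}^\top(G_j)_{xy}\big)=\frac{n\rho_i\rho_j}{p^2-n^2\rho_i^2\rho_j^2}+o(n/p^2).
$$
Multiplying by $\rho_i\rho_j$ and summing shows that, w.o.p.,
$$
\|\widehat C\|_F^2=n\kappa_n^2+o(nr^2/p^2)=(2+o(1))\,\mathcal C. \tag{15}
$$

We check Lemma A.1 by making three replacements in (7).

1. Replace $\Omega_j^+$ by $G_j^+$. The entries of $h_j$ are bounded and monotone in $j$. Lemma B.4 for $n+1$ pairs bounds the mean squared error by $K\varepsilon^2r^2/p$.

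2. Replace $G_j^+Zh_j=G_jZ(I-h_jT_j)^{-1}h_j$ by $\rho_jG_jZJ$. The error is w.o.p. at most $Kp^{-1/2}\sum_j\|T_j-I\|$, whose mean square is at most $K(r^2/p)(\varepsilon^2+1/p)$. The resulting vector is $(\widehat Cy;\widehat C^\top x)=\widetilde Cz$, where $I+\widetilde C$ is the covariance of $P_{\widehat C}$.

3. Replace $\widetilde Cz$ by $\nabla\log\ell_{\widehat C}=\widetilde Cz-\widetilde C^2(I+\widetilde C)^{-1}z$. The conditional mean squared error is at most $K\|\widehat C\|^2\|\widehat C\|_F^2$.

Each mean squared error is $o(nr^2/p^2)=o(\mathcal C)$, so $\widehat C$ is a surrogate. Since $\|\widehat C\|=o(1)$ and $\mathcal C=o(p)$, equation (15) verifies Lemma A.2 with $\Pi=I$ and $k=d_2$. □

### C.2 THEOREM 1 WHEN $n=o(r)$

Now $n=o(p)$ and $\kappa_n\sim\kappa$. Define
$$
Q_X=X^\top(XX^\top)^{-1/2},\qquad Q_Y=Y^\top(YY^\top)^{-1/2},\qquad \widehat C=\kappa Q_XQ_Y^\top. \tag{16}
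$$
By Lemma A.2 with $\Pi=Q_YQ_Y^\top$ and $k=n$, it suffices to prove (9).

Let $a=Q_X^\top x$ and $b=Q_Y^\top y$. Let $x',y'$ be the components orthogonal to the training spans. The posterior is invariant under rotations of either modality that fix its training vectors. Hence, under both $\mathbb P$ and $\widehat{\mathbb P}$, the directions of $x',y'$ are independent and uniform given $(\mathcal D,a,b,|x'|^2,|y'|^2)$.

We need only compare the laws of these statistics. Revealing $\theta$ can only make (9) harder to satisfy, so we condition on $(\theta,\mathcal D)$. We show that the log density ratio is $o_P(1+\mathcal C)$.

*The projected coordinates.* The pair $(a,b)$ has law $P_{C_0}$ under $\mathbb P$ and $P_{\kappa I}$ under $\widehat{\mathbb P}$, where
$$
C_0=Q_X^\top CQ_Y=(XX^\top)^{-1/2}XCY^\top(YY^\top)^{-1/2}.
$$
The entries of $XCY^\top-sI$ are centered with variance at most $2s$. Also $XX^\top/d_1$ and $YY^\top/d_2$ tend to $I$ in operator norm. Therefore
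$$
\|C_0-\kappa I\|_F^2=o_P(n\kappa^2)+O_P(n^2s/p^2)=o_P(\mathcal C).
$$
Both covariances lie between $\delta I$ and $2I$. Their relative entropy is thus $o_P(\mathcal C)$, and their log density ratio is $o_P(1+\mathcal C)$.

*The residual norms.* Before conditioning on $(a,b)$, the pair $(x',y')$ has identity marginal covariances. Its cross-covariance has squared Frobenius norm $s+O(n)$. After conditioning, its law is $\mathcal N(\mu,\Sigma')$ with $\delta I\preceq\Sigma'\preceq2I$. The covariance has decreased by $\operatorname{Cov}(\mu)$, which has rank at most $2n$ and norm at most two.

Consequently, the conditional mean of $|x'|^2$ is
$$
d_1-n+|\mu_x|^2-\mathbb E|\mu_x|^2=d_1-n+O_P(\sqrt n),
$$
and similarly for $y'$. The vector
$$
\Big(\frac{|x'|^2-d_1+n}{\sqrt{2d_1}},\ \frac{|y'|^2-d_2+n}{\sqrt{2d_2}}\Big)
$$
has conditional mean $o_P(1)$ and covariance $I+\kappa J+o_P(1)$. Its cumulants of order $l\ge3$ are $O_P(p^{1-l/2})$. Along a subsequence with $\kappa\to\kappa_0$, its conditional law tends to $\mathcal N(0,I+\kappa_0J)$ in probability.

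The densities converge as well. The characteristic function at $t\in\mathbb R^2$ has modulus at most $\prod_i(1+4\lambda_i^2)^{-1/4}$, where the $\lambda_i$ are the eigenvalues of
$$
\Sigma'^{1/2}\operatorname{diag}\big(t_1I/\sqrt{2d_1},\ t_2I/\sqrt{2d_2}\big)\Sigma'^{1/2}.
$$
At least $cp$ of them exceed $c|t|/\sqrt p$ in absolute value. The modulus is therefore at most $K(1+|t|^2)^{-2}$, and Fourier inversion gives uniform convergence.

Under $\widehat{\mathbb P}$, the same argument gives the limit $\mathcal N(0,I)$. The residual log density ratio is thus $O_P(1)$, and it is $o_P(1)$ if $\kappa_0=0$. If $\kappa_0>0$, then $\mathcal C\to\infty$. In both cases it is $o_P(1+\mathcal C)$. This proves (9) and completes Theorem 1. □

### C.3 THEOREM 2 AND COROLLARY 3

Expand each coordinate of $f-\mathbb Ef$ in Hermite tensors. Conditional expectation given $U^\top x$ acts on degree $l\ge1$ as the projection
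$$
(UU^\top)^{\otimes l}\preceq UU^\top\otimes I^{\otimes(l-1)}.
$$
The coefficients of $f$ depend only on the data. Posterior averaging therefore gives
$$
\langle\operatorname{sig}(f)\rangle\le\|\langle UU^\top\rangle\|.
$$
Lemma B.4 and $\operatorname{sig}(f)\le1$ prove part (i).

For (ii), rotational invariance makes $\langle UU^\top\rangle$ block diagonal with respect to the training span. On the orthogonal complement it is a scalar, at most $r/(d_1-n)$. On the span its norm is at most $\langle\|Q_X^\top U\|^2\rangle$. This suffices because $\|Q_X^\top U\|\le1$ and
$$
\|Q_X^\top U\|\le\|XU\|/\sigma_{\min}(X)\le\sqrt{r/d_1}+o_P(1).
$$

For (iii), suppose that $\lambda_{\min}(D-H_1)\ge c_1p$ with probability bounded below along a subsequence, for some $c_1>0$. This eigenvalue is $O(\sqrt p)$-Lipschitz in the data on the set $\|X\|,\|Y\|\le K\sqrt p$. Its law does not depend on $\theta$. Gaussian concentration therefore makes it at least $c_1p/2$ w.o.p.

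Lemma B.3 then applies with $i=j=1$, and (14) gives
$$
(1-\gamma^2)\,d_2R_y=1+o(1).
$$
This is impossible, since $R_y=\|(G_1)_{yy}\|_F^2\ge0$. Hence $\lambda_{\min}(D-H_1)\le o_P(p)$. By (13), a unit bottom eigenvector $(u;v)$ satisfies $|U^\top u||V^\top v|\ge c$ with probability tending to one. The encoders $u^\top x$ and $v^\top y$ then have signal fractions at least $c^2$. □

For Corollary 3(i), recall that $\mathcal C\asymp nr^2/p^2$. If $r^2/p\to\infty$, choose $p^2/r^2\ll n\ll p$ and apply Theorem 1(i). Otherwise $\mathcal C$ is bounded along a subsequence, and Theorem 1(ii) keeps accuracy away from one. Part (ii) follows from Theorem 1(i) and $\kappa_n\sim\kappa$. □

## D PROOF OF THE CAPACITY ABOVE THE THRESHOLD

Write $H=H_1$, $h=h(\rho)$, and $W=(U;V)$. Decreasing $\delta$ if necessary, we may apply Lemma B.2. The function $1-\rho^2q^2-\gamma(1-q)$ is concave, negative at zero, and positive at one. Its root in $(0,1)$ is therefore unique. Estimates in Steps 1–3 hold w.o.p.

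**Step 1 (the nuisance resolvent).** Let $H_\perp$ be the compression of $H$ to the nuisance coordinates. Lemma B.2 gives $H_\perp\preceq(1-2c)pI$, also after removing one pair. For $\zeta\ge1-c$, put $G_\perp(\zeta)=(\zeta pI-H_\perp)^{-1}$.

The two block traces of $G_\perp$ have the same law. They are $O(1/p)$-Lipschitz in the data on the event where the gap holds and $\|X\|,\|Y\|\le K\sqrt p$. They are also uniformly Lipschitz in $\zeta$ and of order $1/\zeta$. Along a subsequence, both therefore converge to a deterministic continuous function $t(\zeta)>0$ that vanishes at infinity. Set $m=1-t$.

Let $Z_{k,\perp}$ be the nuisance part of $Z_k$. Let $T_k$ be its quadratic form in the resolvent omitting pair $k$. Hanson–Wright gives $T_k=tI+o(1)$. The resolvent identity gives
$$
(I+hZ_{k,\perp}^\top G_\perp Z_{k,\perp})(I-hT_k)=I.
$$
The first factor is bounded, so $I-th$ is invertible and
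$$
Z_{k,\perp}^\top G_\perp Z_{k,\perp}=t(I-th)^{-1}+o(1),\qquad
\Theta:=(I-th)^{-1}h=\frac{\rho J-m\rho^2I}{1-m^2\rho^2}. \tag{17}
$$
Taking a block trace of $\zeta pG_\perp=I+H_\perp G_\perp$ yields $\zeta t=1+(\gamma/\rho^2)t\Theta_{11}$. Equivalently,
$$
\zeta-1=m\Big(\frac1{1-m}-\frac{\gamma}{1-\rho^2m^2}\Big). \tag{18}
$$
As $\zeta\to\infty$, $m\to1$. For $\zeta>1$, equation (18) excludes $m=q$, so continuity gives $m>q$. At $\zeta=1$ it then forces $m=q$.

**Step 2 (outliers).** We use the low-rank perturbation method (cf. Benaych-Georges & Nadakuditi, 2011), uniformly over $r=o(p)$ directions. Stack the matrices $Z_k^\top$ and split their columns into signal and nuisance parts $\mathcal Z_s,\mathcal Z_\perp$. Put $\hat h=I_n\otimes h$. The Schur complement of $\zeta pI-H$ on the signal coordinates is
$$
\mathsf S(\zeta)=\zeta pI-\mathcal Z_s^\top\big(\hat h+\hat h\mathcal Z_\perp G_\perp\mathcal Z_\perp^\top\hat h\big)\mathcal Z_s.
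$$
The middle matrix is bounded and independent of $\mathcal Z_s$. By (17), its diagonal blocks are $\Theta+o(1)$. Hanson–Wright and a net of size $9^{2r}=e^{o(p)}$ give, in operator norm,
$$
\frac{\mathsf S(\zeta)}p=\frac1{1-m}I-\frac\gamma{1-\rho^2m^2}\,J\otimes I_r+o(1).
$$
For $\zeta$ near one, the limit is positive on vectors $(a;-a)$. By (18), it equals $(\zeta-1)/m$ on vectors $(a;a)$. Counting negative eigenvalues shows that $H$ has exactly $r$ eigenvalues equal to $p+o(p)$. The others are at most $(1-c')p$.

**Step 3 (outlier eigenvectors).** Let $\widehat W=(\widehat U;\widehat V)$ contain the top $r$ eigenvectors, scaled so that $\widehat W^\top\widehat W=2I$. Put $\Pi_0=\widehat W\widehat W^\top/2$. For small fixed $\eta>0$, the matrix $G=((1+\eta)pI-H)^{-1}$ satisfies
$$
\eta pG=\Pi_0+O(\eta)+o(1),\qquad \mathcal W^\top G\mathcal W=\mathsf S(1+\eta)^{-1}.
$$
Letting $\eta\downarrow0$ after $p\to\infty$ gives $W^\top\Pi_0W=2qI+o(1)$. Thus $\widehat W^\top W/(2\sqrt q)$ is asymptotically orthogonal, and
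$$
\Pi_0WW^\top\Pi_0=2q\Pi_0+o(1). \tag{19}
$$

For a unit vector $a$, consider $p^2a^\top W^\top G(P_x-P_y)GWa$. Exchanging the modalities shows that its law is symmetric. It is $O_\eta(p^{-1/2})$-Lipschitz in the data on the event where $\|G\|\le K/(\eta p)$ and $\|X\|,\|Y\|\le K\sqrt p$. Concentration of Lipschitz extensions and a net make it $o(1)$ uniformly in $a$.

Letting $\eta\downarrow0$ gives $\widehat U^\top\widehat U-\widehat V^\top\widehat V=o(1)$. These two Gram matrices sum to $2I$. Hence $\widehat U,\widehat V$ are within $o(1)$ of their orthonormal polar factors $\widetilde U,\widetilde V$. Define
$$
\widehat C=\rho q\,\widetilde U\widetilde V^\top.
$$

**Step 4 (the law of a fresh pair).** Let $G_b$ invert $pI-H$ on $\ker\Pi_0$ and vanish on its range. Then $\|G_b\|\le K/p$. It differs from $G_\perp(1)$, extended by zero, by a matrix of rank $O(r)$ and norm $O(1/p)$. Step 1 and (8) give
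$$
Z^\top G_bZ=(1-q)I+o(1). \tag{20}
$$
Sum (11) over $j$ for $n+1$ pairs, with $B=\sum_jB_j^+$:
$$
(pI-H-ZhZ^\top)\,\Omega^+=rI+\langle\mathcal WB\mathcal W^\top\rangle_+. \tag{21}
$$
Write $\approx$ for equality up to mean squared Frobenius error $o(r)$. Under the joint law, $\|\mathcal W^\top Z\|_F$ and $\|\Pi_0Z\|_F$ are $O(\sqrt r)$ in $L^4$. Also $\|Z^\top G_b\mathcal W\|_F$ is $O(\sqrt r/p)$ in $L^2$. Jensen's inequality transfers such bounds to posterior averages.

Multiply (21) by $G_b$ on the left and $Z$ on the right. Apart from $(I-\Pi_0)\Omega^+Z$, every term has $L^2$ norm $O(r/\sqrt p+\varepsilon\sqrt r)$. Hence
$$
(I-\Pi_0)\Omega^+Z\approx0.
$$
Next multiply (21) by $Z^\top G_b$ on the left and $\Pi_0$ on the right. The term $rI$ contributes zero, and the last term contributes $O(\varepsilon\sqrt r)$. By (20),
$$
Z^\top(I-\Pi_0)\Omega^+\Pi_0\approx(1-q)hZ^\top\Omega^+\Pi_0.
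$$
Posterior averaging of (19) gives $\Pi_0\Omega^+\Pi_0=2q\Pi_0+o(1)$. Therefore
$$
\big(I-(1-q)h\big)Z^\top\Omega^+\Pi_0\approx2qZ^\top\Pi_0.
$$
By (17), $q(I-(1-q)h)^{-1}h=h(\rho q)$. Combining these relations yields
$$
\Omega^+Zh\approx\widehat W\widehat W^\top Z\,h(\rho q).
$$
Replacing $\widehat W$ by $(\widetilde U;\widetilde V)$ preserves $\approx$. Equation (7) now reads $\nabla\log\bar\ell\approx\nabla\log\ell_{\widehat C}$. Since $\mathcal C\asymp r$, Lemma A.1 makes $\widehat C$ a surrogate. Lemma A.2 with $\Pi=\widetilde V\widetilde V^\top$, $k=r$, and $\chi=\rho q$ proves Theorem 4. □

## E PROOF OF OPTIMALITY OF CONTRASTIVE TRAINING

Use $Q_X,Q_Y,a,b$ from Appendix C.2.

**The minimizer.** Projecting $M$ onto the training spans preserves all training scores and cannot increase the penalty. Thus $M=Q_XAQ_Y^\top/p$, where $A$ minimizes
$$
\mathcal L_0(L_XAL_Y)+\tfrac\lambda2\|A\|_F^2,\qquad L_X=(XX^\top/d_1)^{1/2},\quad L_Y=(YY^\top/d_2)^{1/2}.
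$$
Both $L_X$ and $L_Y$ equal $I+O_P(\sqrt{n/p})$ in operator norm.

Let $A_0$ be the minimizer when $L_X=L_Y=I$. It is invariant under simultaneous row and column permutations. Since $\lambda A_0=-\nabla\mathcal L_0(A_0)$, its entries sum to zero and its diagonal is positive. Hence $A_0=t(I-\mathbf 1\mathbf 1^\top/n)$ for some $t>0$.

The gradient of $\mathcal L_0$ is $2$-Lipschitz. The actual objective therefore has gradient of norm $O_P((1+\lambda)\sqrt{n/p})\|A_0\|_F$ at $A_0$. Strong convexity and $\lambda\gg\sqrt{n/p}$ give
$$
A/t=I+\Delta,\qquad \|\Delta\|_F=o_P(\sqrt n),\qquad \|\Delta\|_*=o_P(n).
$$

**The identity part.** We claim that $\cos(a,b)$ satisfies (10) with $k=n$. If $n=o(r)$, the surrogate is $\kappa Q_XQ_Y^\top$. If $r^2=o(np)$, the surrogate is (5). On the training spans,
$$
D^{-1/2}H_jD^{-1/2}=h_j\otimes I_n+o_P(1),
$$
and this matrix vanishes on their complement. Since $(I-h_j)^{-1}=I+\rho_jJ$, the estimate (5) equals $\kappa Q_X(I+o_P(1))Q_Y^\top$.

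In both cases, $(a,b)$ has cross-covariance $\kappa(I+o_P(1))$ under $\widehat{\mathbb P}$. If $\mathcal C\to\infty$, then on typical data $a^\top b=(1\pm\eta)n\kappa$ except with probability $Ke^{-c_\eta\mathcal C}$. If $\mathcal C\to c_0$, then $a^\top b/\sqrt n\Rightarrow\mathcal N(\sqrt{2c_0},1)$. Inequality (9) and $|a|^2,|b|^2=(1+o_P(1))n$ prove the claim.

**The perturbation.** Given $(\theta,\mathcal D)$, the variable $a^\top\Delta b$ has mean $\operatorname{tr}(\Delta^\top C_0)$ and variance at most $2\|\Delta\|_F^2$. For data-dependent unit vectors $e,e'$,
$$
\langle|e^\top Ce'|\rangle\le\|\langle UU^\top\rangle\|^{1/2}\|\langle VV^\top\rangle\|^{1/2}=O_P(\kappa).
$$
The last bound is Lemma B.4 when $r=o(p)$, and is trivial when $r\asymp p$. A singular value decomposition of $\Delta$ now gives
$$
\langle|\operatorname{tr}(\Delta^\top C_0)|\rangle=O_P(\kappa)\|\Delta\|_*=o_P(n\kappa).
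$$
Thus $a^\top\Delta b=o_P(n\kappa+\sqrt n)$. Also $|\Delta^\top a|=o_P(\sqrt n)$, since $a$ is standard Gaussian given $\mathcal D$. It follows that
$$
\cos(M^\top x,\Pi y)=\cos(A^\top a,b)=\cos(a,b)+o_P(\kappa+n^{-1/2}).
$$
The trained cosine therefore satisfies (10), which proves Theorem 5. □
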